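# Short Proofs for Assortment Optimization with Product Synergies

Claude

*Autonomous unpublished manuscript*

## Abstract

In the synergistic multinomial logit model of Lo and Topaloglu, products can gain preference weight from being offered together, and a graph records which pairs interact. We give short, self-contained proofs of their two algorithmic theorems for additive synergies. When the graph is a path and the base weights are positive, one pass along the path shows that every extreme point of the sales-based linear program comes from an assortment. Given a tree decomposition of width $t$ with $O(n)$ bags, a counting argument shows that Newton's method finds an optimal assortment among $n$ products in $O(2^{2t}n^2\log n)$ operations, improving their bound of $O(2^{2t}n^5\log^2 n)$.

**Keywords:** Assortment optimization, synergy, sales-based linear program, Newton's method

## 1. Introduction

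A retailer may stock one product because it makes another look better. The multinomial logit model (MNL) cannot express this effect, since adding a product never raises the purchase probability of the others. Lo and Topaloglu [10] extend MNL by letting each offered product add to the preference weights of its neighbours in a synergy graph.

Choosing the most profitable assortment is then NP-hard, but they prove two positive results. Graphs of low treewidth admit an efficient algorithm [10, Theorem 3]. On a path, an optimal assortment can be read from an optimal extreme point of a sales-based linear program (SBLP) [10, Theorem 8]. We give simpler proofs of both.

**Our Contributions:** For a path with positive base weights, we arrange the slacks of the SBLP in one $2\times2$ table per edge. Following positive entries from table to table produces an assortment whose sales satisfy every tight constraint with equality. At an extreme point, these sales must be the point itself. This replaces a dynamic program, a dualization and a four-case perturbation argument.

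Given a tree decomposition, we solve the parametric problem by deleting one leaf at a time, and we count Newton iterations directly. The steps that Newton's method takes have distinct subset sums, so there are few of them. The argument gives $O(p\log p)$ iterations for maximizing any ratio of affine functions, with positive denominator, over a subset of $\{0,1\}^p$, $p\ge2$. It replaces the iteration bound that [10] imports.

**Literature Review:** The SBLP originates with Gallego, Ratliff and Shebalov [7]. The shortest other route we know to its exactness on a path has two parts. One is the projective correspondence between convex hulls of He, Liu and Tawarmalani [8]. The other is Padberg's description of the Boolean quadric polytope of a forest [12, Proposition 8]. This approach also handles series-parallel graphs and certain hypergraphs [8, 9]. Padberg's result can in turn be proved by gluing distributions along a tree [15], or by duality and arc consistency [14, Section 6.3].

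Our table entries are the dual variables of [10, Appendix B], and our pass is the familiar backtrack-free search on a tree [6]. The simplification comes from applying that search directly to an extreme point of the SBLP. No projective transformation, convex decomposition or dual solution is then needed.

Deleting leaves is classical variable elimination [1, 2]. For the Newton–Dinkelbach method [4], Radzik [13] proves the bound of $O(p^2\log^2p)$ iterations used in [10], and Wang, Yang and Zhang [16] improve it to $O(p^2\log p)$. Dadush et al. [3] reach $O(p\log p)$ by adding a look-ahead step. They show that a Bregman divergence decays geometrically and then invoke a lemma of Goemans on geometric sequences. We use neither ingredient, only the pigeonhole count familiar from Erdős's distinct subset sums problem [5]. We are not aware of an earlier $O(p\log p)$ bound for the unmodified method. Parametric search [11] is an alternative to Newton's method, and we do not claim the fastest algorithm for the assortment problem.

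**Organization:** Section 2 sets up the model. Section 3 treats low treewidth and Section 4 treats the SBLP. Section 5 gives extensions, and Section 6 concludes. The proofs for Sections 3 and 4 are in Appendices A and B.

## 2. General Model and NP-hardness

### 2.1. The Model

There are $n\ge2$ products, and an assortment is a vector $x\in\{0,1\}^n$. Product $i$ has profit $r_i\in\mathbb R$ and base weight $u_i\ge0$. Offering product $j$ adds $v_i^j\ge0$ to the weight of product $i$. A customer chooses among the offered products and a no-purchase option of weight 1, with probabilities proportional to the weights.

Put $v_{i,j}=v_i^j+v_j^i$. The synergy graph has edge set $E=\{ij:v_{i,j}\ne0\}$, and $m=|E|$. For $ij\in E$, put $\bar r_{i,j}=(r_iv_i^j+r_jv_j^i)/v_{i,j}$. The retailer maximizes the expected profit

$$
\Pi(x)=\frac{N(x)}{D(x)}=\frac{\sum_i r_iu_ix_i+\sum_{ij\in E}\bar r_{i,j}v_{i,j}x_ix_j}{1+\sum_i u_ix_i+\sum_{ij\in E}v_{i,j}x_ix_j}. \tag{1}
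$$

This problem is NP-hard on general graphs [10, Theorem 2]. That reduction, from independent set, is already short, and we neither use nor revisit it.

### 2.2. The Parametric Problem

For $\delta\in\mathbb R$, the parametric problem is

$$
\max_{x\in\{0,1\}^n}\ \sum_i(r_i-\delta)u_ix_i+\sum_{ij\in E}(\bar r_{i,j}-\delta)v_{i,j}x_ix_j. \tag{2}
$$

Its objective differs from $N(x)-\delta D(x)$ by a constant.

Newton's method starts from any $x^0$. Given $x^k$, it sets

$$
\delta_k=N(x^k)/D(x^k),\qquad L_k=N-\delta_kD,
$$

and maximizes $L_k$. Since $L_k(x^k)=0$, the maximum is non-negative. If it is zero, the method returns $x^k$. Otherwise, it takes a maximizer as $x^{k+1}$.

We count arithmetic operations, comparisons and array accesses at unit cost.

## 3. Optimal Assortments on Graphs with Low Treewidth

A tree decomposition assigns a set of products $X_k$, called a bag, to each node $k$ of a tree. Every product, and every edge of $E$, must lie within some bag. The nodes whose bags contain a given product must form a connected subtree. The width is $\max_k|X_k|-1$.

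A product in a leaf bag either lies in the neighbouring bag or lies in no other bag. In the second case we can maximize over its variable at once, which leads to the following lemma.

**Lemma 1.** *Given a tree decomposition of width $t$ with $O(n)$ bags, Problem (2) can be solved in $O((t+1)^22^tn)$ operations.*

Next we count iterations. Along the iterates $x^k,x^{k+1},\ldots$, the function $L_k$ jumps up from zero, and afterwards never rises and stays positive. Hence no signed combination of the later steps can cancel the first one. This observation gives the next lemma.

**Lemma 2.** *Let $N$ and $D>0$ be functions on a finite set, both affine in a vector $z(x)\in\{0,1\}^p$. From any starting point and with any tie-breaking, Newton's method stops at a maximizer $x^q$ of $N/D$, and*

$$
2^q\le(q+1)^p.
$$

*In particular, $q=O(p\log(p+1))$.*

Together, the lemmas give Theorem 3 of [10] with a smaller total running time.

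**Theorem 3.** *Suppose a tree decomposition of the synergy graph is given, with width $t$ and $O(n)$ bags. Then Problem (2) can be solved in $O(2^{2t}n)$ operations, and Newton's method finds an optimal assortment in $O(2^{2t}n^2\log n)$ operations.*

Paths and trees have $t=1$, so the total for them is $O(n^2\log n)$.

## 4. Sales-Based Linear Program for Synergy Path

Let the synergy graph be the path $1,2,\ldots,n$, and write $v_i=v_{i,i+1}$ and $\bar r_i=\bar r_{i,i+1}$. The SBLP of [10] divides by $u_i$, so we take $u_i>0$ in this section. The program is

$$
\begin{aligned}
\max_{y,w\ge0}\quad&\sum_{i=1}^n r_iy_i+\sum_{i=1}^{n-1}\bar r_iw_i\\
\text{s.t.}\quad& y_i/u_i\ge w_i/v_i,\qquad y_{i+1}/u_{i+1}\ge w_i/v_i &&\forall i<n,\\
& y_0\ge y_i/u_i+y_{i+1}/u_{i+1}-w_i/v_i &&\forall i<n,\\
& y_0+\sum_{i=1}^n y_i+\sum_{i=1}^{n-1}w_i=1.
\end{aligned} \tag{3}
$$

For each $i<n$, collect the four slacks of edge $i$ in a table whose rows and columns are indexed by $0,1$:

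$$
T_i=\begin{pmatrix}
y_0-\dfrac{y_i}{u_i}-\dfrac{y_{i+1}}{u_{i+1}}+\dfrac{w_i}{v_i}&\quad\dfrac{y_{i+1}}{u_{i+1}}-\dfrac{w_i}{v_i}\\[3mm]
\dfrac{y_i}{u_i}-\dfrac{w_i}{v_i}&\quad\dfrac{w_i}{v_i}
\end{pmatrix}.
$$

The entries of each table add up to $y_0$. The column sums of $T_i$ are $y_0-y_{i+1}/u_{i+1}$ and $y_{i+1}/u_{i+1}$, and these are also the row sums of $T_{i+1}$. Every variable is a positive multiple of a sum of table entries. Therefore $(y,w)$ is feasible exactly when all entries are non-negative and the equality constraint holds.

An assortment $x$ has a sales vector $s(x)$, given by

$$
y_0=\frac1{D(x)},\qquad y_i=\frac{u_ix_i}{D(x)},\qquad w_i=\frac{v_ix_ix_{i+1}}{D(x)}.
$$

At this point,

$$
T_i=\frac1{D(x)}\begin{pmatrix}1-x_i\\x_i\end{pmatrix}\begin{pmatrix}1-x_{i+1}&x_{i+1}\end{pmatrix},
$$

so the only non-zero entry of $T_i$ is in position $(x_i,x_{i+1})$. Thus $s(x)$ is feasible, and its objective value is $\Pi(x)$.

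**Lemma 4.** *For every feasible solution of Problem (3), there is an assortment $x$ with $T_i(x_i,x_{i+1})>0$ for all $i<n$.*

Every constraint that is tight at the given solution is then tight at $s(x)$. This yields Theorem 8 of [10].

**Theorem 5.** *Suppose the synergy graph is a path and $u_i>0$ for all $i$. Every extreme point of Problem (3) is the sales vector of an assortment. An optimal extreme point exists, and for any such point $(y^*,w^*)$, the assortment $x_i^*=\mathbb 1[y_i^*>0]$ is optimal.*

The excluded case $n=1$ is immediate. There [10] assumes $r_1>0$, so the program gives $y_1^*=1$, and offering the product is optimal.

## 5. Extensions

### 5.1. Synergy Trees

If the synergy graph is a tree, write the constraints of Problem (3) for each edge. Tables that share product $i$ have the same two sums $y_0-y_i/u_i$ and $y_i/u_i$ for that product. In the proof of Lemma 4, start from any edge and move outward. Each new edge has exactly one decided endpoint, so the proof applies as before and Theorem 5 holds for trees.

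### 5.2. Zero and Negative Weights

Now allow zero base weights and negative synergy weights. We require $D(x)>0$ for all $x$ and, as in [10, Section 5.1], $v_{i,j}\ne0$ whenever $v_i^j$ or $v_j^i$ is non-zero. The proof of Theorem 3 is unchanged.

For the SBLP on a path, substitute $y_i=u_ia_i$ and $w_i=v_ib_i$, and use $y_0,a,b\ge0$ as the variables. The tables no longer involve the weights. By Theorem 5 with unit weights, the cone on which all tables are non-negative is generated by the vectors

$$
g(x)=\big(1,(x_i)_i,(x_ix_{i+1})_i\big).
$$

The left side of the equality constraint takes the value $D(x)>0$ at $g(x)$. Hence the feasible region is the convex hull of the points $g(x)/D(x)$, and an optimal extreme point gives the optimal assortment $x_i^*=\mathbb 1[a_i^*>0]$.

## 6. Conclusion

The SBLP is exact on a path because adjacent tables of slacks agree on their common product. Newton's method stops quickly because later steps cannot cancel an earlier one. The second argument uses no synergy structure, so it applies to other assortment problems whose expected profit is a single ratio of affine functions of binary variables. We have not addressed the mixed logit model of [10], where the objective is a sum of ratios.

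## A. Graphs with Low Treewidth

*Proof of Lemma 1.* Assign each term of Problem (2) to one bag containing its products, and tabulate the sum $f_k$ of the terms assigned to $X_k$. A bag has $O((t+1)^2)$ terms and at most $2^{t+1}$ settings of its variables. The objective is $\sum_kf_k$.

Take a leaf $k$ with neighbour $\ell$. The products in $X_k\setminus X_\ell$ occur in no other bag. So the maximum is unchanged if we delete $k$ and replace $f_\ell$ by

$$
f_\ell+\max_{x_i\,:\ i\in X_k\setminus X_\ell}f_k,
$$

which still depends only on the variables of $X_\ell$. Record a maximizer for each setting of $X_k\cap X_\ell$. Repeat until one bag remains, maximize its table, and restore the recorded choices in reverse order. Each bag costs $O((t+1)^22^t)$ operations. □

*Proof of Lemma 2.* If $\max L_k=0$, then $N/D\le\delta_k$ everywhere and $x^k$ is optimal. Otherwise $\delta_{k+1}>\delta_k$. The set is finite, so the method stops at an optimal $x^q$.

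For $1\le j<q$, consider the affine function

$$
\delta\mapsto(N-\delta D)(x^j)-(N-\delta D)(x^{j+1}).
$$

It is non-negative at $\delta_{j-1}$, because $x^j$ maximizes $L_{j-1}$. It is negative at $\delta_j>\delta_{j-1}$, because $L_j(x^j)=0<L_j(x^{j+1})$. Hence it is non-negative at every $\delta\le\delta_{j-1}$. For each $k<q$, using also $\delta_q>\delta_k$, we obtain

$$
L_k(x^{k+1})\ge L_k(x^{k+2})\ge\cdots\ge L_k(x^q)>0=L_k(x^k). \tag{A.1}
$$

Let $e^j=z(x^{j+1})-z(x^j)$ for $0\le j<q$. Suppose two different subsets of these $q$ steps have the same sum. Cancelling common indices and isolating the first remaining one gives $e^k=-\sum_{j>k}\sigma_je^j$ with $\sigma_j\in\{-1,0,1\}$. Since $L_k$ is affine in $z$, its increments satisfy the same relation. By (A.1),

$$
L_k(x^{k+1})=\sum_{j=k+1}^{q-1}\sigma_j\big(L_k(x^j)-L_k(x^{j+1})\big)\le L_k(x^{k+1})-L_k(x^q)<L_k(x^{k+1}),
$$

a contradiction. So the $2^q$ subset sums are distinct.

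In any one coordinate, the steps lie in $\{-1,0,1\}$, so their subset sums take at most $q+1$ values. Therefore $2^q\le(q+1)^p$. As $\log_2(q+1)\le2\sqrt q$, this gives $q\le4p^2$, and then $q\le p\log_2(4p^2+1)$. □

*Proof of Theorem 3.* The first bound is Lemma 1, since $(t+1)^2=O(2^t)$. For the second, apply Lemma 2 with $z(x)=\big((x_i)_i,(x_ix_j)_{ij\in E}\big)$. Here $p=n+m\le n^2$, and $p=O((t+1)^2n)$ because every product and edge lies in a bag. There are thus $O((t+1)^2n\log n)$ iterations. Each evaluates $\Pi$ once and solves Problem (2) once, so the total is $O((t+1)^42^tn^2\log n)=O(2^{2t}n^2\log n)$. □

## B. Exactness of the Sales-Based Linear Program

*Proof of Lemma 4.* We have $y_0>0$, since otherwise every table, and hence every variable, would be zero, violating the equality constraint. So $T_1$ has a positive entry, in some position $(x_1,x_2)$.

Suppose $T_i(x_i,x_{i+1})>0$ and $i<n-1$. Then column $x_{i+1}$ of $T_i$ has a positive sum, and row $x_{i+1}$ of $T_{i+1}$ has the same sum. Choose $x_{i+2}$ to be the column of a positive entry in that row, and continue. □

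*Proof of Theorem 5.* Let $P=(y,w)$ be an extreme point, and take $x$ from Lemma 4. Every table entry that is zero at $P$ is zero at $s(x)$. Hence $P+\epsilon(P-s(x))$ is feasible for small $\epsilon>0$. The point $P$ is a convex combination, with positive coefficients, of this point and $s(x)$. Since $P$ is extreme, $P=s(x)$, and in particular $x_i=\mathbb 1[y_i>0]$.

The feasible region is non-empty and bounded, so an optimal extreme point exists. If $P$ is one, its objective value $\Pi(x)$ is at least the value $\Pi(x')$ of every feasible point $s(x')$. Thus $x$ is an optimal assortment. □
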